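# How Many Vetoes Does a Gaussian Kernel Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A veto-consensus classifier accepts a point only when each of its kernel rules does. One Gaussian rule can already separate any data set, so further rules can improve only the margin. We ask how much margin is lost when $k$ rules are merged into $M<k$, and show that the answer changes abruptly when $M$ reaches the input dimension $d$. Fix $k$ and $d$, and suppose that $k$ rules of total norm $B$ separate the data. For $M<d$, the worst-case norm needed by $M$ rules is $\exp(\Theta(\log^2B))$. For $M\ge d$ it is $\exp((\log B)^{1+o(1)})$, regardless of the sample size. The second bound rests on a quantitative form of the Bröcker–Scheiderer theorem: $k$ strict polynomial inequalities of degree $L$ in $d$ variables are equivalent to $d$ inequalities of degree $(kL)^{1+o(1)}$, with controlled coefficients and margin. The exponent $1$ is optimal.

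## 1 Introduction

Most methods for learning with several kernels combine them into a single decision rule. Veto-Consensus Multiple Kernel Learning (VCMKL), introduced by Zhou, Hu, and Spanos (2016), keeps the rules separate and lets any one of them reject a point. The construction is meant for a negative class made of hidden subgroups, with one rule responsible for each. In their experiments, accuracy with linear kernels saturates when the number of rules equals the number of subgroups. With nonlinear kernels it saturates earlier, and they suggest that subgroups merge in feature space.

This work asks what such merging costs. With Gaussian kernels it is always possible, but the norm of the classifier may grow. That norm is both the regularizer of VCMKL and the quantity behind its generalization bound. We therefore study the following question:

*If $k$ Gaussian rules of total norm $B$ separate a data set, what norm do $M<k$ rules need?*

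One might expect the cost to fall gradually as $M$ increases. We show that its logarithm has order $\log^2B$ for every $M<d$ and is nearly linear in $\log B$ for every $M\ge d$. The threshold is thus set by the dimension of the data, even when there are many more subgroups.

The main difficulty lies above the threshold. A Gaussian rule of norm $B$ behaves like a polynomial of degree about $\log B/\log\log B$, and a classical theorem reduces any system of strict polynomial inequalities to $d$ of them. To use this reduction, we need it to increase the degree, and the logarithm of the coefficients, almost linearly. We prove such a version, which may be of independent interest in real algebraic geometry. Its main tool is a doubling inequality for the number of large eigenvalues of a weighted Gram matrix.

## 2 Related Work

With linear kernels, VCMKL is a polyhedral classifier, and its total margin comes from Kantchelian et al. (2014). Merging halfspaces into *one* polynomial rule is a classical subject. Minsky and Papert (1969) showed that the degree must be unbounded, and Sherstov (2013) proved strong lower bounds. Beigel, Reingold, and Spielman (1995) obtained upper bounds from the rational approximation of Newman (1964), and Klivans and Servedio (2008) applied these to learning with a margin. Our upper bound for $M<d$ is that construction. Our lower bound shows that $d-1$ Gaussian rules cannot improve its order.

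The theorem of Bröcker (1991) and Scheiderer (1989) states that every set $\{p_1>0,\dots,p_k>0\}\subseteq\mathbb R^d$ can be defined by $d$ strict polynomial inequalities. Its standard proof uses Pfister forms and the Tsen–Lang dimension count (Bochnak, Coste, and Roy 1998, §6.5). The closest earlier work to our Theorem 3 is that of Burési and Mahé (1998), who gave upper bounds on the degrees. Constructions for polyhedra and other special sets appear in Grötschel and Henk (2003), Averkov (2008), and Averkov and Bröcker (2012), with degrees that depend on the geometry of the set. We know of no earlier bound on the degrees that is nearly linear, and of no comparable bound on the coefficients.

We retain the Pfister form and the dimension count, but apply them to approximate equations on a weighted finite set. Several other ingredients are borrowed. The use of elementary symmetric functions is due to Bernig (1998), and random subproducts follow Razborov (1987). The trace identity in Lemma 1 is familiar from quantum cloning (Werner 1998). Our lower bound quantifies the classical obstruction at the corner of an orthant by means of dominant monomials, as in the theory of amoebas (Purbhoo 2008).

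## 3 Problem Formulation

### 3.1 The Classifier and the Cost of Merging

A data set $\mathcal S=\{(x_i,y_i)\}$ consists of finitely many distinct points of $[-1,1]^d$ with labels $\pm1$. Fix Gaussian kernels
$$\kappa_m(x,x')=\exp\big(-|x-x'|^2/(2\sigma_m^2)\big),\qquad m=1,2,\dots,$$
with feature maps $\phi_m$ and bandwidths in a fixed compact subinterval of $(0,\infty)$. The $m$-th rule is $f_m(x)=\langle w_m,\phi_m(x)\rangle+b_m$. The smallest total norm at which $M$ rules attain unit margin is
$$B_M(\mathcal S)=\min\Big\{\Big(\sum_{m=1}^M\|w_m\|^2\Big)^{1/2}:\ y_i\min_{m\le M}f_m(x_i)\ge1\ \text{ for all } i\Big\}.$$
It is nonincreasing in $M$, because a constant rule costs nothing. The cost of merging is
$$\Phi_{k,M}(B)=\sup\{B_M(\mathcal S):\ B_k(\mathcal S)\le B\},$$
where $\mathcal S$ may have any size. Unless stated otherwise, the positive constants $c,C$ and all implied constants depend only on $d$ and the interval of bandwidths.

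**Theorem 1.** *The cost of merging satisfies the following bounds. In parts 1 and 2, $k$ is fixed, constants may depend on it, and $B\to\infty$.*

1. *If $1\le M<\min\{k,d\}$, then $\log\Phi_{k,M}(B)=\Theta(\log^2B)$.*
2. *If $d\le M<k$, then*
$$c\log B\le\log\Phi_{k,M}(B)\le\log B\,(\log\log B)^{O(1)}.$$
*For $k=M+1$ the upper bound is $O(\log B\log\log B)$.*
3. *Uniformly over $k>d$ and $B\ge Ck^5$,*
$$c\,k\log B\le\log\Phi_{k,d}(B)\le(k\log B)^{1+o(1)},$$
*where $o(1)\to0$ as $k\log B\to\infty$.*

The statement concerns the classifier and its regularizer, and does not depend on a training algorithm. All proofs are in the Appendix.

### 3.2 From Kernel Rules to Polynomials

Let $|p|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$. This norm is submultiplicative and bounds $|p|$ on $[-1,1]^d$.

**Definition 1.** A family of real polynomials *describes* $\mathcal S$ if all its members are at least $1$ at each positive point, and some member is at most $0$ at each negative point. A family $(g_r)$ *replaces* a family $(p_m)$ if, as subsets of $\mathbb R^d$,
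$$\{\min_r g_r>0\}=\{\min_m p_m>0\},\qquad \{\min_r g_r\ge1\}\supseteq\{\min_m p_m\ge1\}.$$

Replacement is transitive, can be applied to part of a family, and preserves the property of describing $\mathcal S$.

**Proposition 1.**

(a) *If $B_k(\mathcal S)\le B$ and $B\ge16$, then $\mathcal S$ is described by $k$ polynomials of degree $O(\log B/\log\log B)$ with $|p_m|_1=O(B)$.*

(b) *If $\mathcal S$ is described by $M$ polynomials of degree at most $D$, where $D\ge2$, and $|g_r|_1\le A$, then $B_M(\mathcal S)\le\sqrt M\,A\,e^{O(D\log D)}$.*

For polynomials of degree at most $L$ and coefficient norm at most $A$, the relevant measure of size is therefore
$$\Lambda=L\log L+\log A.$$
We always take $L\ge2$ and $A\ge1$.

## 4 Merging Method

The basic step turns $n=d+1$ polynomials into $d$. For $I\subseteq[n]$ write $p_I=\prod_{i\in I}p_i$, with $p_\emptyset=1$. The step is driven by the following certificate, in which the sum omits the empty set.

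**Theorem 2.** *Let $p_1,\dots,p_n\in\mathbb R[x_1,\dots,x_d]$ have degree at most $L$ and satisfy $|p_i|_1\le A$. There are a positive integer $J=O(\log L)$ and sums of squares $s_I$ such that*
$$\sum_{\emptyset\ne I\subseteq[n]}s_I\,p_I\ \ge\ p_{[n]}^{12J}\qquad\text{on }\mathbb R^d,\tag{1}$$
*with $\deg s_I=O(L\log L)$ and $|s_I|_1\le e^{O(\Lambda\log L)}$.*

Given the certificate, group its terms by the largest element of $I$ and set
$$t_j=p_{[n]}^{12J}+\Big(1+\big(\textstyle\sum_ip_i\big)^2\Big)\displaystyle\sum_{I:\,\max I=j}s_I\,p_{I\setminus\{j\}}.\tag{2}$$
With $E_r$ the $r$-th elementary symmetric function, define
$$g_r=E_{r+1}(t_1p_1,\dots,t_np_n),\qquad r=1,\dots,d.\tag{3}$$
The certificate makes $E_1(t_1p_1,\dots,t_np_n)$ nonnegative everywhere, so that inequality need not be tested. This is how one rule is saved.

**Proposition 2.** *The family $g_1,\dots,g_d$ replaces $p_1,\dots,p_n$. Its members have degree $O(L\log L)$ and satisfy $|g_r|_1\le e^{O(\Lambda\log L)}$.*

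Iterating this step, after a preliminary reduction to $O(\log kL)$ polynomials, gives the general result.

**Theorem 3.** *Let $k>d$. Any $k$ polynomials in $d$ variables, of degree at most $L$ and coefficient norm at most $A$, can be replaced by $d$ polynomials with*
$$\deg g_r\le\Gamma kL,\qquad\log|g_r|_1\le\Gamma k(L+\log A),$$
*where $\Gamma=\exp\big(O((\log\log kL)^2)\big)=(kL)^{o(1)}$.*

The degree is optimal up to the factor $\Gamma$. For even $L$, take $p_m=\prod_{j=1}^L(x_1-mL-j)$. On the first coordinate axis, the set $\{\min_m p_m>0\}$ is nonempty and has $kL$ boundary points. Each is a root of some $g_r$, so some $g_r$ has degree at least $kL/d$.

On a given data set, the multipliers $t_j$ can be found without constructing the certificate.

> **Algorithm 1** Merging $d+1$ rules
>
> **Input:** $\mathcal S$ and members $p_1,\dots,p_n$ of a family that describes it.
>
> 1. Minimize $\sum_j|t_j|_1$ over polynomials of degree at most $CL\log L$, subject to the following conditions at every data point:
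>    - $\sum_jt_jp_j\ge0$;
>    - $t_j\ge0$ if $p_1,\dots,p_{j-1}$ are all positive there;
>    - $t_j\ge1$ if the label is positive.
> 2. **Return** the polynomials (3).

Step 1 is a linear program. The proof of Proposition 2 shows that (2) is feasible, and that these constraints suffice for the new family to describe $\mathcal S$. The output therefore obeys the same size bounds.

## 5 Hard Data Sets

### 5.1 A Corner at Many Scales

Let $M<d$ and $m=M+1$. Fix $a>0$ so large that
$$\sum_{\gamma\in\mathbb Z^m\setminus\{0\}}e^{1-a|\gamma|_\infty}<1.\tag{4}$$
For an integer $s\ge1$, let $\mathcal S_s$ consist of the points
$$x(\varepsilon,t)=(\varepsilon_1e^{-at_1},\dots,\varepsilon_me^{-at_m},0,\dots,0),\qquad\varepsilon\in\{\pm1\}^m,\ t\in\{0,\dots,2s\}^m.$$
A point is positive exactly when every $\varepsilon_i$ equals $1$.

**Proposition 3.** *We have $B_{M+1}(\mathcal S_s)=O(e^{2as})$ and, for large $s$,*
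$$\log B_M(\mathcal S_s)\ge\frac{s^2}{2M(M+1)}-O(1).$$

The subgroups in this example are halfspaces, so the threshold is already present for polyhedral data. Consider data described by a fixed number $k>d$ of affine functions of coefficient norm at most $A$. By Theorem 3 and Proposition 1(b), $d$ Gaussian rules need only norm polynomial in $A$. Fewer rules may need $\exp(c\log^2A)$.

### 5.2 Many Subgroups on a Line

For $0<\delta\le1/(2k)$, let $\mathcal T_\delta$ consist of the points $(i\delta,0,\dots,0)$ for $0\le i\le2k$. A point is negative exactly when $i$ is odd.

**Proposition 4.** *We have $B_k(\mathcal T_\delta)\le C\sqrt k\,\delta^{-2}$ and $B_M(\mathcal T_\delta)\ge c\,(2k\delta)^{-2k/M}$ for every $M\geq1$.*

Thus merging has a cost above the threshold as well, and the logarithm of that cost grows at least linearly with the number of subgroups.

## 6 Conclusion and Discussion

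We have studied the loss of margin when the rules of a veto-consensus classifier are merged. There are three results. (1) With fewer than $d$ Gaussian rules, the worst-case cost is $\exp(\Theta(\log^2B))$. (2) With $d$ rules it is $\exp((k\log B)^{1+o(1)})$, and the exponent is optimal. (3) In fixed dimension, the Bröcker–Scheiderer theorem for open sets holds with nearly linear degree and controlled coefficients.

These are worst-case statements, and our constants grow rapidly with $d$. They do not predict the best number of rules for a particular high-dimensional data set. Two questions remain open here. (1) Is $\Phi_{k,d}(B)$ polynomial in $B$ for fixed $k$? We obtain a polynomial cost only for data described by polynomials of bounded degree. (2) Can $\Gamma$ in Theorem 3 be taken to be a constant?

## 7 Appendix

### 7.1 Proof of Proposition 1

The Gaussian space of bandwidth $\sigma$ consists of the functions $e^{-|x|^2/(2\sigma^2)}\sum_\alpha a_\alpha x^\alpha$ whose squared norm $\sum_\alpha a_\alpha^2\,\alpha!\,\sigma^{2|\alpha|}$ is finite (Steinwart, Hush, and Scovel 2006). By Cauchy–Schwarz, each rule extends to an entire function with
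$$|f(\zeta)-b|\le\|w\|\,e^{|\zeta|^2/\sigma^2},\qquad\zeta\in\mathbb C^d.\tag{5}$$

Consider feasible rules of total norm at most $B$, where $B\ge1$. A rule that takes both signs on the data has $|b|\le\|w\|$. Any other rule can be changed to the constant $1$ or $-1$ without affecting feasibility. We may therefore assume $|b|\le B$. Cauchy's estimate on the polydisc of radius $\sqrt{|\alpha|}$ then bounds the Taylor coefficients of each rule:
$$|c_\alpha|\le2B\,C^{|\alpha|}\,|\alpha|^{-|\alpha|/2}.\tag{6}$$

(a) By (6), $\sum_\alpha|c_\alpha|=O(B)$, and $\sum_{|\alpha|>L}|c_\alpha|\le1/2$ for some $L=O(\log B/\log\log B)$. Take $p_m$ to be twice the Taylor polynomial of $f_m$ of degree $L$.

(b) Put $f_r=2e^{(d-|x|^2)/(2\sigma_r^2)}g_r-1$. On the cube, $g_r\ge1$ implies $f_r\ge1$, and $g_r\le0$ implies $f_r\le-1$. The norm formula gives $\|w_r\|\le CA\sqrt{D!}\max\{1,\sigma_r\}^D$. ∎

### 7.2 A Doubling Inequality

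Let $\Omega$ be the unit sphere of $\mathbb R^n$, where $n=d+1$. For even $D$, let $V_D$ be the space of complex forms of degree $D$ in $z=(z_0,\dots,z_d)$, with
$$\Big\|\sum_\alpha c_\alpha z^\alpha\Big\|_D^2=\sum_\alpha|c_\alpha|^2\frac{\alpha!}{D!}.$$
This is the Hilbert space of the polynomial kernel $(z\cdot z')^D$, and we identify it with the symmetric tensors of order $D$. In particular, $V_{2D}\subseteq V_D\otimes V_D$. Evaluation at $z\in\Omega$ is the inner product with the unit vector $\chi_z=z^{\otimes D}$.

The product of two forms is the orthogonal projection of their tensor product onto the symmetric tensors. We regard forms as functions on $\Omega$, so multiplication by $\sum_iz_i^2$, which has norm $\sqrt n$, includes $V_D$ in $V_{D+2}$. Hence
$$|p(z)|\le\|p\|_D,\qquad\|pq\|_{D+D'}\le\|p\|_D\|q\|_{D'},\qquad\|p\|_{D+D'}\le n^{D'/4}\|p\|_D.\tag{7}$$
We also have $\|p\|_D\le|p|_1\le n^{D/2}\|p\|_D$.

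For a finitely supported weight $\nu\ge0$ on $\Omega$, let $h_D(\nu)$ count the eigenvalues greater than $1$ of
$$G=\sum_z\nu(z)\chi_z\chi_z^*.$$
Thus $h_D(\nu)$ is the largest dimension of a subspace of $V_D$ whose nonzero elements satisfy $\sum\nu|p|^2>\|p\|_D^2$. The opposite inequality $\sum\nu|p|^2\le\|p\|_D^2$ holds on a subspace of codimension $h_D(\nu)$. Products and powers of weights are taken pointwise.

**Lemma 1.** *For $0<\tau<1$,*
$$(1-\tau)\big[h_{2D}(\tau\nu)+h_{2D}(\tau\nu^2)\big]\le2^{d+1}h_D(\nu).$$

*Proof.* Let $P$ be the spectral projection of $G$ for eigenvalues greater than $1$. Put $\bar P=\mathrm{Id}-P$, so that $\bar PG\bar P\preceq\mathrm{Id}$. Let $\Pi$ be the orthogonal projection of $V_D\otimes V_D$ onto $V_{2D}$, and set $T=\Pi(P\otimes\mathrm{Id})\Pi$.

The partial trace of $\Pi$ commutes with the irreducible action of the unitary group $U(n)$ on $V_D$. By Schur's lemma it is a scalar, so
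$$\operatorname{tr}T=\frac{\dim V_{2D}}{\dim V_D}\,h_D(\nu)=\Big(\prod_{i=1}^d\frac{2D+i}{D+i}\Big)h_D(\nu)\le2^dh_D(\nu).$$

Let $W_1,W_2\subseteq V_{2D}$ be the spectral subspaces counted by $h_{2D}(\tau\nu)$ and $h_{2D}(\tau\nu^2)$. A unit vector $\xi\in W_1$ satisfies
$$\xi\xi^*\preceq\tau\sum_z\nu(z)\,\chi_z\chi_z^*\otimes\chi_z\chi_z^*\preceq\tau\,G\otimes\mathrm{Id}.$$
Compressing by $\bar P\otimes\mathrm{Id}$ gives $\|(\bar P\otimes\mathrm{Id})\xi\|^2\le\tau$. Therefore $\langle T\xi,\xi\rangle\ge1-\tau$.

A unit vector $\xi\in W_2$ satisfies
$$\xi\xi^*\preceq\tau\sum_z\nu(z)^2\,\chi_z\chi_z^*\otimes\chi_z\chi_z^*\preceq\tau\,G\otimes G,$$
so $\|(\bar P\otimes\bar P)\xi\|^2\le\tau$. Now $\mathrm{Id}-\bar P\otimes\bar P\preceq P\otimes\mathrm{Id}+\mathrm{Id}\otimes P$, and $\xi$ is invariant under exchange of the two factors. Therefore $\langle T\xi,\xi\rangle\ge(1-\tau)/2$.

By the min-max principle, the $i$-th largest eigenvalue of $T$ is at least
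$$\tfrac{1-\tau}{2}\big(\mathbf 1_{i\le\dim W_1}+\mathbf 1_{i\le\dim W_2}\big).$$
Summing over $i$ proves the lemma. ∎

### 7.3 Proof of Theorem 2

We may assume that no $p_i$ is zero and, after increasing $L$ by one if necessary, that $L$ is even. In this proof write
$$f_i(z)=A^{-1}z_0^L\,p_i(z_1/z_0,\dots,z_d/z_0),\qquad f_I=\prod_{i\in I}f_i,\qquad F=f_{[n]}.$$
Then $\|f_i\|_L\le1$, and $|F|\le|f_I|\le1$ on $\Omega$.

Put $\ell=nL$ and $\tau=2^{-n-2}$. Let $J\ge2$ be the least integer with $(1+\tau)^{J-1}>(J\ell+1)^d$, so that $J=O(\log L)$. Define
$$D_*=6J\ell,\qquad N=1+\dim V_{2D_*+\ell},\qquad K=\tau^{-1}2^nNn^{J\ell},\qquad\eta=F^6/K.$$
Here $K=e^{O(JL)}$, and $0<\eta\le1/K$ on the dense subset $\Omega'=\{F\ne0\}$ of $\Omega$. Let
$$\mathcal C=\operatorname{conv}\{p^2f_I:\ I\ne\emptyset,\ p\in V_{D_*}\text{ real},\ \|p\|_{D_*}\le1\}.$$
This is a compact convex set containing $0$, in a real vector space of dimension $N-1$.

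**Claim.** *There is $R=e^{O(JL)}$ with the following property. For every probability distribution $\pi$ on at most $N$ points of $\Omega'$, some $q\in R\,\mathcal C$ satisfies $\sum\pi\,\eta^{-2J}q\ge1$.*

Steps 1–4 prove the claim, and Step 5 deduces the theorem.

**Step 1: a scale of slow growth.** For $1\le j\le J$, set $\nu_j=\sqrt\pi\,\eta^{-j}$ and $\rho_j=h_{j\ell}(\nu_j)$. Testing on the constant function shows that $\rho_1\ge1$, because $\sum\nu_1\ge K>\|1\|_\ell^2$. Also $\rho_J\le\dim V_{J\ell}\le(J\ell+1)^d$.

By the choice of $J$, there is a first $j<J$ with $\rho_{j+1}\le(1+\tau)\rho_j$, and for this $j$ we have $\rho_j\ge1$. Fix it, and write $D=(j+1)\ell$ and $\nu=\nu_{j+1}$.

Choose $U\subseteq V_{j\ell}$ of dimension $\rho_j$ whose nonzero elements satisfy $\sum\nu_j|p|^2>\|p\|_{j\ell}^2$. By (7), these elements also satisfy
$$\tau\sum\nu|p|^2>\tau K\|p\|_{j\ell}^2\ge\|p\|_{2D}^2.$$
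Thus $h_{2D}(\tau\nu)\ge\rho_j$, and Lemma 1 gives
$$h_{2D}(\tau\nu^2)\le\Big(2^n\frac{1+\tau}{1-\tau}-1\Big)\rho_j<2^n\rho_j.\tag{8}$$

**Step 2: an approximate zero of the Pfister form.** For tuples of functions indexed by all $2^n$ subsets of $[n]$, define
$$Q(u,v)=\sum_Iu_Iv_If_I,\qquad Q(u)=Q(u,u),\qquad H(u)=\sum_I|u_I|^2f_I.$$
By (8), there is a subspace $W\subseteq V_{2D}$ of codimension less than $2^n\rho_j$ on which $\tau\sum\nu^2|p|^2\le\|p\|_{2D}^2$.

For $u\in U^{2^n}$, the condition $Q(u)\in W$ is a system of homogeneous quadratic equations over $\mathbb C$ with fewer equations than unknowns. It therefore has a nonzero solution. Scale that solution so that
$$\max_{I,z}\nu_j(z)|u_I(z)|^2=1,$$
and let the maximum be attained at $(I_0,z_*)$. The definition of $U$ gives $\|u_I\|_{j\ell}^2\le N$. Hence $\|Q(u)\|_{2D}\le2^nNn^{\ell/2}$, and
$$\sum\nu^2|Q(u)|^2\le\tau^{-1}4^nN^2n^\ell\le K^2.\tag{9}$$

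**Step 3: making $H$ large at one point.** Either all the numbers $f_I(z_*)$ are positive, or exactly half are. Since $n\ge2$, there is $I_1\ne I_0$ such that $f_{I_1}(z_*)$ and $f_{I_0}(z_*)$ have the same sign. Put $\lambda_i=|f_{I_i}(z_*)|$ for $i=0,1$. Define a constant tuple $c$ by
$$c_{I_0}=\sqrt{\lambda_1},\qquad c_{I_1}=\pm\sqrt{-1}\,\sqrt{\lambda_0},$$
with all other entries zero. Then $Q(c)(z_*)=0$, and $|Q(c)|\le2$ on $\Omega$. Choose the sign so that
$$|Q(u,c)(z_*)|\ge\lambda_0\sqrt{\lambda_1}\,|u_{I_0}(z_*)|.$$

Set $v=Q(c)u-2Q(u,c)c$. Its entries lie in $V_D$ and have norm at most $6\sqrt N\,n^{\ell/4}$. Expanding gives $Q(v)=Q(c)^2Q(u)$, so (9) implies $\sum\nu^2|Q(v)|^2\le16K^2$.

At $z_*$ we have $v=-2Q(u,c)c$ and $|H(c)|=2\lambda_0\lambda_1$. Consequently, at that point,
$$|H(v)|\ge8\lambda_0^3\lambda_1^2|u_{I_0}|^2\ge8F^6|u_{I_0}|^2=8K\eta\,|u_{I_0}|^2.$$
Since $\nu\eta=\nu_j$, this says that $\nu(z_*)|H(v)(z_*)|\ge8K$. The function $H(v)$ is real, and so
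$$\sum\nu^2\big(H(v)^2-|Q(v)|^2\big)\ge64K^2-16K^2\ge1.\tag{10}$$

**Step 4: membership in $R\,\mathcal C$.** Put $q=\eta^{2(J-j-1)}\big(H(v)^2-|Q(v)|^2\big)$. Then (10) reads $\sum\pi\eta^{-2J}q\ge1$. When $q$ is expanded the diagonal terms cancel, leaving
$$q=\sum_{\{I,I'\}:\,I\ne I'}\Big(2\eta^{J-j-1}f_{I\cap I'}\operatorname{Im}(\bar v_Iv_{I'})\Big)^2f_{I\triangle I'}.$$
Every symmetric difference $I\triangle I'$ is nonempty. Each expression in parentheses is a real form of even degree at most $6\ell(J-j-1)+\ell+2D\le D_*$. By (7), its norm in $V_{D_*}$ is at most $e^{O(JL)}$, uniformly in $\pi$. There are at most $4^n$ terms, so the claim follows.

**Step 5: duality.** By Carathéodory's theorem, the functional $q\mapsto\sum\pi\eta^{-2J}q$ of any finitely supported distribution on $\Omega'$ is also that of a distribution on at most $N$ points. The claim therefore holds for all finitely supported $\pi$.

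The minimax theorem now gives, for each finite $Z\subseteq\Omega'$, some $q\in R\,\mathcal C$ with $q\ge\eta^{2J}$ on $Z$. By compactness, one $q$ works on all of $\Omega'$, and by continuity it works on $\Omega$. Multiplying by $K^{2J}$, we obtain sums of squares $\tilde s_I\in V_{2D_*}$ with
$$\sum_{I\ne\emptyset}\tilde s_If_I\ge F^{12J}\ \text{ on }\Omega,\qquad\|\tilde s_I\|_{2D_*}\le RK^{2J}=e^{O(J^2L)}.$$

For $x\in\mathbb R^d$, put $\theta=1+|x|^2$ and $\omega=A\theta^{L/2}$. At $z=(1,x)/\sqrt\theta$ we have $f_i(z)=p_i(x)/\omega$. Multiply the last inequality by $\theta^{D_*}\omega^{12nJ}$ and use $\theta\ge1$. This gives (1) with
$$s_I(x)=\tilde s_I(1,x)\,\omega^{12nJ-|I|}.$$
These are sums of squares of degree $O(JL)$ and coefficient norm at most $\exp(O(J^2L+J\log A))$. ∎

### 7.4 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Write $a_j=t_jp_j$ and $y=\sum_ip_i$. By (1) and (2),
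$$\sum_ja_j\ge p_{[n]}^{12J}(y+1+y^2)\ge0.$$
Moreover, $t_j\ge p_{[n]}^{12J}\ge0$ wherever $p_1,\dots,p_{j-1}$ are positive. If all $p_j$ are positive, it follows that all $a_j$, and hence all $g_r$, are positive. The same holds with "at least $1$" in place of "positive".

Conversely, suppose that all $g_r$ are positive at a point. The polynomial $X\mapsto\prod_j(X+a_j)$ then has nonnegative coefficients and a positive constant term. It has no nonnegative root, so every $a_j$ is positive. If $p_1,\dots,p_{j-1}>0$, then $t_j\ge0$, and $a_j>0$ forces $p_j>0$. By induction, all $p_j$ are positive.

The size bounds follow from Theorem 2, formulas (2) and (3), and submultiplicativity. ∎

A *round* splits a family into groups of $n$, leaving fewer than $n$ members aside, and applies Proposition 2 to each group. It reduces the number of members from $k\ge n$ to
$$k-\lfloor k/n\rfloor\le\big(1-\tfrac1{2n}\big)k.$$
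Hence $O(\log k)$ rounds leave $d$ members. Each round changes the bounds $(L,A)$ to bounds $(L',A')$ with
$$L'\le CL\log L,\qquad\log A'\le C\log L\,(L\log L+\log A).\tag{11}$$

*Proof of Theorem 3.* Warren (1968) proved that $k\ge d$ real polynomials of degree at most $L$ in $d$ variables realize at most $(4ekL/d)^d$ sign vectors in $\{\pm1\}^k$. For each sign vector $\varepsilon\ne(1,\dots,1)$, exactly half of the subsets $I\subseteq[k]$ satisfy $\prod_{i\in I}\varepsilon_i=-1$. Choose subsets independently at random. A union bound yields a nonempty collection of $O(\log kL)$ subsets such that every realized sign vector other than $(1,\dots,1)$ has product $-1$ on one of them.

For these subsets, the polynomials $p_{[k]}^2p_I$ replace the original family. Indeed, they all vanish where some $p_i$ vanishes, and at any other rejected point one of them is negative. They are positive, or at least $1$, wherever all the $p_i$ are. Their degrees are at most $3kL$, and their coefficient norms are at most $A^{3k}$.

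Now apply $O(\log\log kL)$ rounds. For large $kL$, induction with (11) shows that the degree after $i$ of these rounds is at most $3kL(2C\log kL)^i\le(kL)^2$. Each round therefore multiplies the degree bound, and also its sum with the logarithm of the coefficient bound, by $O(\log^2kL)$. The product of these factors is $\exp(O((\log\log kL)^2))$. Bounded values of $kL$ are absorbed in the constant. ∎

### 7.5 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* The polynomials $e^{2as}x_1,\dots,e^{2as}x_m$ describe $\mathcal S_s$, so Proposition 1(b) gives the upper bound.

For the lower bound, put $R=\max\{1,B_M(\mathcal S_s)\}$. Take feasible rules $f_1,\dots,f_M$ that satisfy (6) with $R$ in place of $B$. Restrict them to the first $m$ coordinates, write $f_r=\sum_\alpha c_{r,\alpha}x^\alpha$, and define the convex functions
$$\psi_r(t)=\max_\alpha\big(\log|c_{r,\alpha}|-a\,\alpha\cdot t\big).$$
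By (6), the maximum is attained for every $t\in\mathbb R^m$, and $\psi_r\le\log(CR)$ on the grid $\{0,\dots,2s\}^m$.

Let $t_0=(s,\dots,s)$. Evaluating $f_r$ at the positive point indexed by $t_0+(1,\dots,1)$ and using (4) gives
$$1\le e^{\psi_r(t_0)}\sum_\alpha e^{-a|\alpha|}\le2e^{\psi_r(t_0)}.$$
Hence $\psi_r(t_0)\ge-\log2$.

Consider the discrete Laplacian
$$\Delta\psi(t)=\sum_{i=1}^m\big[\psi(t+e_i)+\psi(t-e_i)-2\psi(t)\big].$$
For $\psi_r$, every bracket is nonnegative. Suppose that $\alpha$ attains the maximum at a grid point $t$, and that the term of index $\beta$ falls short of it by $\delta_\beta$. Using $\alpha$ at one of the points $t\pm e_i$ and $\beta$ at the other shows that the $i$-th bracket is at least $a|\beta_i-\alpha_i|-\delta_\beta$.

If $\Delta\psi_r(t)\le1$, it follows that $\delta_\beta\ge a|\beta-\alpha|_\infty-1$ for every $\beta$. By (4), the monomial of index $\alpha$ then outweighs all the others together at each point $x(\varepsilon,t)$. Since $f_r$ is positive when $\varepsilon=(1,\dots,1)$, its sign at $x(\varepsilon,t)$ is $\prod_i\varepsilon_i^{\alpha_i}$.

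Suppose this happened for all $M$ rules at the same $t$. Acceptance of $x(\varepsilon,t)$ would then amount to $M$ homogeneous linear equations over $\mathbb F_2$ in $M+1$ unknowns. A nonzero solution would be a negative point accepted by every rule, which is impossible. Therefore $\Psi=\sum_r\psi_r$ satisfies $\Delta\Psi>1$ throughout the grid.

The function $\Psi(t)-|t-t_0|^2/(2m)$ thus has positive Laplacian. Its maximum over the grid is attained on the boundary, where $|t-t_0|\ge s$. Comparing with its value at $t_0$ gives
$$M\log(CR)-\frac{s^2}{2m}\ge-M\log2,$$
which is the stated bound. ∎

*Proof of Proposition 4.* The $k$ quadratics $(x_1/\delta-i)^2$, for odd $i$, describe $\mathcal T_\delta$ and have coefficient norm at most $4\delta^{-2}$. Proposition 1(b) gives the upper bound.

Among any $M$ feasible rules, some rule $f$ is at most $-1$ at $s=\lceil k/M\rceil$ negative points. Interleave these with $s+1$ positive points. The values of $f$ at the resulting points alternate in sign and have modulus at least $1$. All terms of the divided difference of order $2s$ therefore have the same sign, and its modulus is at least $(2k\delta)^{-2s}$.

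This divided difference equals $\partial_1^{2s}f(\xi,0,\dots,0)/(2s)!$ for some $\xi\in[0,1]$. By (5) and Cauchy's estimate on a disc of radius $1$, its modulus is at most $C\|w\|$. ∎

### 7.6 Proof of Theorem 1

*Lower bounds.* For part 1, apply Proposition 3 with $s=(\log B)/(2a)-O(1)$, and use $B_k\le B_{M+1}$.

For parts 2 and 3, apply Proposition 4 with $\delta$ defined by $C\sqrt k\,\delta^{-2}=B$. Once $B$ exceeds a large constant times $k^5$, we have $2k\delta\le B^{-1/4}$. This gives $\Phi_{k,M}(B)\ge cB^{k/(2M)}$.

*Upper bounds.* Let $B_k(\mathcal S)\le B$. Proposition 1(a) supplies a describing family $p_1,\dots,p_k$ with
$$L=O(\log B/\log\log B),\qquad A=O(B),\qquad\Lambda=O(\log B).$$
Part 3 follows from Theorem 3 and Proposition 1(b).

In part 2 the number of rounds is bounded, and by (11) each round multiplies the bound on $\Lambda$ by $O(\log\log B)$. When $k=M+1$, one application of Proposition 2 is enough. Proposition 1(b) completes both cases.

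For part 1 it suffices to treat $M=1$, where we use the construction of Beigel, Reingold, and Spielman. Choose an integer $u$ with $9^u\ge2k$, and put
$$Y(y)=\prod_{i=0}^{\lceil\log_2A\rceil}(y+2^i)^{2u}.$$
Then $Y\ge0$, and $Y(y)\le Y(-y)$ for $y\le0$. For $1\le y\le A$, some $i$ satisfies $|y-2^i|\le(y+2^i)/3$, so $Y(-y)\le Y(y)/(2k)$. Define
$$g=2\prod_{m=1}^kY(p_m)-2\sum_{m=1}^kY(-p_m)\prod_{m'\ne m}Y(p_{m'}).$$
At a positive point, $g\ge\prod_mY(p_m)\ge1$. At a negative point some $p_m$ is at most $0$, so $g\le0$. Thus $g$ alone describes $\mathcal S$. Its degree is $O(\log^2B/\log\log B)$, and $|g|_1\le e^{O(\log^2B)}$. Proposition 1(b) gives $B_1(\mathcal S)\le e^{O(\log^2B)}$. ∎
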